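# Classification of the Label Noise Models That Can Be Corrected After Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label noise can be corrected during training, by changing the objective function, or after training, by changing the estimated posterior. The second option cannot alter the features that the network has learned. In this paper, we determine the noise models for which it can nevertheless match training on clean labels. For a convex set of transition matrices containing the identity, a calibrated objective with this property exists if and only if all the matrices act on differences of posteriors as similarities of one inner product. With an even number $K$ of classes, only uniform off-diagonal noise qualifies. In general, the largest such model has exactly $K-1+\rho(K-1)$ parameters, where $\rho$ is the Hurwitz–Radon function. We then quantify the loss for the other models. For a known noise pattern combined with uniform off-diagonal noise, we find the optimal approximation factor exactly. For an unknown pattern it is $K^{2-o(1)}$, and the Pearson objective attains it up to logarithms.

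## I. Introduction

The transition matrix of a noisy dataset is rarely known when training starts. It is therefore convenient to train once on the noisy labels and to account for the noise afterwards.

Novello and Tonello [1] proposed such a procedure for $f$-divergence based posterior maximization learning ($f$-PML). They consider uniform off-diagonal noise, where the probability of receiving a wrong label $j$ does not depend on the true class. They give an objective function correction, applied during training, and a posterior correction, applied at test time. Both recover the Bayes classifier when the objective is maximized over all functions.

For a restricted architecture, the two corrections differ. The first is exact for every architecture, while the second inherits the features selected by the noisy labels. The restriction to uniform off-diagonal noise also looks like a convenience, since any invertible transition matrix can be inverted at test time. This leads to our question: *for which noise models can the correction be postponed to test time without loss of accuracy, if we are free to design the objective?*

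The key contributions of this paper are:

- We classify these noise models, allowing all calibrated per-example objectives, with no smoothness or convexity assumption on the loss. For even $K$, the model of [1] is the largest one. For odd $K$ there are larger ones, and their maximal dimension is given by the Hurwitz–Radon function.
- We prove that quadratic objectives are minimax optimal for every family of matrices that is closed under additional uniform off-diagonal noise. For a known pattern, the optimal factor is an explicit ratio of eigenvalues.
- When only a bound on the noise rate is known, we determine the growth of the optimal factor in $K$ up to a factor $\log^2K$.

## II. Related Work

*Objective function correction.* The methods of [2], [3] use the transition matrix during training. We require that training does not use it.

*Robust objective functions.* Convex potentials can fail under symmetric noise with linear classifiers [4], whereas least squares does not [5]. Symmetric losses tolerate symmetric noise over any function class [6]. In the binary case, they are the only losses whose ordering of classifiers is unaffected by it [7]. Recent multi-class constructions appear in [8]. The objectives in [9], [10] handle wider noise models, but they are not averages of per-example scores.

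*Feature selection.* For two classes and symmetric noise, the Gini criterion selects the same splits with noisy and clean labels, and the entropy criterion need not [11]. In [12], [13], two losses are shown to rank all quantizers identically exactly when their generalized entropies are affinely related. The first step of our main proof is a variant of this principle.

## III. Test-Time Correction with Learned Features

Sec. III-A and III-B give the setting. Sec. III-C classifies the correctable noise models, and Sec. III-D studies the others. All statements concern population objectives. The proofs are in Appendix B.

### A. Objective Functions

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $\delta_i$, barycenter $u$ and relative interior $\Omega$. Let $V=\{v:\mathbf 1^\top v=0\}$.

An *objective* has the form $\mathcal J(T)=\mathbb E[\psi(T(X),Y)]$, where the real-valued score $\psi$ is bounded above. It comes with a rule $\mathrm{pred}$ that maps outputs to classes. Its *value function* is

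$$F(p)=\sup_z\sum_i p_i\,\psi(z,i),\qquad p\in\Delta .$$

It is convex and lower semicontinuous on a polytope, hence continuous [14, Thm. 10.2]. The objective is *calibrated* [15] if, for every $p$, every maximizing sequence $z_k$ eventually satisfies $\mathrm{pred}(z_k)\in\arg\max_i p_i$.

For $f$-PML, $\psi(z,y)=z_y-\sum_i f^*(z_i)$ and $F(p)=\sum_i f(p_i)$. The Kullback–Leibler (KL), GAN and shifted log (SL) objectives of [1] are calibrated, as are the cross-entropy and the accuracy itself.

An inner product $H$ on $V$ defines the *quadratic objective* $\psi(z,y)=-\|z-\delta_y\|_H^2$, with outputs satisfying $\mathbf 1^\top z=1$. The Euclidean choice is the Brier score. It corresponds to $f$-PML with $f(x)=(x-1)^2$, so we call it the *Pearson objective*.

### B. Noise Models and Feature Learning

The noisy label $Y_\eta$ is independent of $X$ given $Y$. Its transition matrix has entries $M_{ji}=\mathbb P(Y_\eta=j\mid Y=i)$, so a clean posterior $p$ becomes $Mp$. Transition matrices are assumed invertible, and $L_M$ denotes the restriction of $M$ to $V$.

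A *noise model* is a convex set $\mathcal M$ of transition matrices containing $I$. Examples are:

- uniform off-diagonal noise, $M=\lambda I+e\mathbf 1^\top$ with $e\ge0$ and $\lambda=1-\mathbf 1^\top e>0$;
- a known stochastic pattern $P$ with unknown rate, $P_\theta=(1-\theta)I+\theta P$ with $0\le\theta\le\eta<1/2$;
- all matrices with noise rate at most $\eta<1/2$, that is, $\mathcal M_\eta=\{M:\min_iM_{ii}\ge1-\eta\}$.

An *architecture* is a set of feature maps followed by a free affine layer. A *finite feature* is a map $\phi$ with finite range, encoded one-hot, so that the last layer can be any function of $\phi(X)$. Let $p_\phi$ be the clean posterior given $\phi(X)$. The best noisy objective value and the best clean accuracy obtainable from $\phi$ are

$$\mathcal J^M(\phi)=\mathbb E\,F(Mp_\phi),\qquad \mathrm{Acc}(\phi)=\mathbb E\max_i(p_\phi)_i .$$

**Definition III.1.** An objective *fails* at $M$ if there are a distribution on a finite set and two finite features such that

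$$\mathcal J^I(\phi_1)>\mathcal J^I(\phi_2),\qquad \mathcal J^M(\phi_1)<\mathcal J^M(\phi_2),\qquad \mathrm{Acc}(\phi_1)>\mathrm{Acc}(\phi_2).$$

A noise model is *correctable* if some calibrated objective fails at none of its matrices.

In a failure, clean training over $\{\phi_1,\phi_2\}$ reaches accuracy $\mathrm{Acc}(\phi_1)$, while noisy training selects $\phi_2$. No processing of the output can then close the gap. Knowing $M$, or refitting the last layer on unlimited clean data, does not help. Correctability is therefore a weak requirement.

### C. Correctable Noise Models

Theorem III.2 shows that this weak requirement already implies an exact linear correction.

**Theorem III.2.** *For a noise model $\mathcal M$, the following are equivalent.*

*(a) $\mathcal M$ is correctable.*

*(b) There is an inner product $H$ on $V$ for which every $L_M$, $M\in\mathcal M$, is a similarity, that is, a positive multiple of an isometry.*

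*(c) There is a quadratic objective with the following property. For every architecture, every distribution and every $M\in\mathcal M$, a network $T$ maximizes the noisy objective if and only if $M^{-1}T$ maximizes the clean one.*

For uniform off-diagonal noise, $M^{-1}T=(T-e)/\lambda$, which is the posterior correction of [1] up to a positive factor.

Write $n=2^{4a+b}m$ with $m$ odd and $0\le b\le3$. The Hurwitz–Radon function is $\rho(n)=8a+2^b$.

**Theorem III.3.** *If $K$ is even, a noise model is correctable if and only if all its matrices are uniform off-diagonal. For every $K\ge2$, the largest dimension of a correctable noise model is*

$$K-1+\rho(K-1),$$

*and it is attained with the Pearson objective.*

For $K=2$, every noise model is correctable. For odd $K$, new models appear. Two examples are the flip $i\mapsto i+1$ with three classes, and the flip to a uniform element of $\{i+1,i+2,i+4\}$ modulo $7$ with seven classes. In both, $P+P^\top$ and $P^\top P$ are scalar on $V$, so (b) holds for all $P_\theta$.

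Convexity of $\mathcal M$ cannot be dropped. Let $Q$ be a Markov generator that is diagonalizable on $V$, with eigenvalues $-\nu_j<0$. Let $z_j$ be its eigen-coordinates centered at the stationary distribution. For $r>\max_j\nu_j$, the function $F=\sum_j|z_j|^{r/\nu_j}$ is differentiable and strictly convex, so it generates a strictly proper score. Since $F\circ e^{tQ}=e^{-rt}F$, this score fails at no $e^{tQ}$. Yet (b) is false when the $\nu_j$ differ.

### D. Approximation Analysis

Outside the models of Theorem III.2, we measure how much is lost. The *gain* of a feature over a constant predictor is

$$\mathcal I^M(\phi)=\mathbb E\,F(Mp_\phi)-F(M\,\mathbb E p_\phi),\qquad \mathcal I=\mathcal I^I .$$

For the cross-entropy, this is the mutual information. Let $\kappa(F,M)$ be the least finite $\kappa\ge1$ such that, for all distributions and all finite features,

$$\mathcal I^M(\phi_2)\ge\mathcal I^M(\phi_1)\quad\Longrightarrow\quad \mathcal I(\phi_2)\ge\mathcal I(\phi_1)/\kappa ,$$

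and let it be $\infty$ if there is none. The feature selected with noisy labels thus retains a fraction $1/\kappa$ of the best clean gain. The optimal factor is

$$\kappa^*(\mathcal M)=\inf_F\sup_{M\in\mathcal M}\kappa(F,M),$$

where the infimum is over all calibrated objectives. We write $\mathrm{cond}_H$ for the condition number in the inner product $H$.

**Theorem III.4.** *Let $\mathcal P$ be a nonempty set of transition matrices. Let $\mathcal M$ consist of all $\lambda P'+e\mathbf 1^\top$ with $P'\in\mathcal P$, $e\ge0$ and $\lambda=1-\mathbf 1^\top e>0$. Then*

$$\kappa^*(\mathcal M)=\inf_H\sup_{P'\in\mathcal P}\mathrm{cond}_H(L_{P'})^2,\tag{1}$$

*and quadratic objectives approach this value. If $\mathcal P=\{P_\theta:0\le\theta\le\eta\}$, then*

$$\kappa^*(\mathcal M)=\max_{0\le\theta\le\eta}\ \max_{\mu,\mu'}\ \frac{|1-\theta+\theta\mu|^2}{|1-\theta+\theta\mu'|^2},\tag{2}$$

*where $\mu,\mu'$ range over the eigenvalues of $P$ on $V$. Formula (2) remains true under the restriction $\mathbf 1^\top e\le\epsilon$, for any $\epsilon\in(0,1)$.*

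The value (2) is at most $(1-2\eta)^{-2}$, whatever the number of classes. Theorem III.5 shows that no such bound holds when the pattern is unknown.

**Theorem III.5.** *For $K\ge3$ and $0<\eta<1/2$,*

$$\left(\frac{\eta^2(K-2)}{96\log K}\right)^2\le\kappa^*(\mathcal M_\eta)\le\left(1+\frac{\eta\sqrt K}{1-2\eta}\right)^4 .$$

*The Pearson objective satisfies the upper bound.*

The three objectives of [1] behave very differently under this measure.

**Corollary III.6.** *For $K\ge3$, the KL and GAN objectives have $\kappa(F,M)=\infty$ under symmetric noise of any rate in $(0,(K-1)/K)$. The SL objective satisfies $\kappa(F,M)\le16\,\mathrm{cond}(L_M)^2$ for every $M$, with the Euclidean condition number.*

In particular, SL also has the optimal growth in $K$, up to logarithms.

### E. Comparison with Related Work

The characterizations in [7], [8] fix symmetric noise and describe losses. Theorem III.2 ranges over both the noise models and the losses. Zhu et al. [16] prove that symmetric noise is the only noise that always preserves the Bayes decision when no correction is applied. Theorem III.2 is the counterpart in which an arbitrary test-time correction is allowed and the features are learned.

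The implication (b)$\Rightarrow$(c) extends the least-squares and Gini computations of [5], [11]. The main content of our results lies in the converse and in the lower bounds, which hold against every calibrated objective.

## IV. Results

The values in this section follow from the theorems. We report no training experiments.

*Size of the correctable models.* Table I compares Theorem III.3 with the number of free parameters of a transition matrix.

**Table I.** Number of parameters.

| $K$ | 2 | 3 | 4 | 5 | 9 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Uniform off-diagonal | 2 | 3 | 4 | 5 | 9 | 10 | 100 |
| Largest correctable model | 2 | 4 | 4 | 8 | 16 | 10 | 100 |
| All matrices | 2 | 6 | 12 | 20 | 72 | 90 | 9900 |

*Benchmark noise.* Table II evaluates (2). The CIFAR-10 pattern of [3] consists of three one-way flips and one swap, and has eigenvalues $1,0,-1$. The CIFAR-100 pattern consists of twenty cycles of length five. A quadratic objective attains each entry. In every row except CIFAR-10, it is the Pearson objective.

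**Table II.** Optimal factor for a known pattern of rate at most $\eta$, with additional uniform off-diagonal noise.

| Pattern | $\eta=0.2$ | $\eta=0.3$ | $\eta=0.4$ |
|---|---|---|---|
| Cyclic flip, $K=3$ | 1 | 1 | 1 |
| Cyclic flip, $K=4$ | 1.89 | 3.63 | 13.00 |
| CIFAR-10 asymmetric | 2.78 | 6.25 | 25.00 |
| CIFAR-100 asymmetric | 2.37 | 4.16 | 7.59 |

## V. Conclusions

In this paper, we classified the convex noise models whose correction can be postponed until after training. With an even number of classes, uniform off-diagonal noise is the limit for every calibrated per-example objective. With an odd number, the limit is set by the Hurwitz–Radon function. Beyond these models, quadratic objectives are optimal in the setting of Theorem III.4 and nearly optimal in that of Theorem III.5. We have not closed the $\log^2K$ gap in the latter.

## Appendix A: Additional Details on the Objective Functions

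Throughout, $F$ is the value function of a calibrated objective. We write $G\equiv G'$ when $G-G'$ is affine, and $\mathcal E(G)=\{cG+\text{affine}:c\in\mathbb R\}$. This space is finite-dimensional, hence closed under pointwise and distributional limits.

**Lemma A.1.** *Let $\nu_1,\dots,\nu_m\in\Delta$ have disjoint supports. Their convex hull has a relative interior point $c$ such that $F$ is not affine on any nontrivial segment of the hull centered at $c$. For the vertices of $\Delta$, the point is $u$.*

*Proof.* Take $c=\sum_kc_k\nu_k$ with $c_k\propto1/\|\nu_k\|_\infty$, so that all blocks have the same largest coordinate. Let the endpoints be $c\pm\sum_kv_k\nu_k$, with $\sum_kv_k=0$ and $v\ne0$. The largest coordinates of one endpoint lie in blocks with $v_k>0$. Those of the other lie in blocks with $v_k<0$. If $F$ were affine on the segment, a maximizing sequence at $c$ would be maximizing at both endpoints. This contradicts calibration. ∎

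**Lemma A.2.** *Two finitely supported probability measures $\mu_1,\mu_2$ on $\Delta$ with the same mean $\bar p$ are the laws of $p_{\phi_1},p_{\phi_2}$ for some distribution on a finite set.*

*Proof.* Draw $Y\sim\bar p$. Given $Y=i$, draw $X_1,X_2$ independently with $\mathbb P(X_k=p)=\mu_k(\{p\})p_i/\bar p_i$. Put $X=(X_1,X_2)$ and $\phi_k(X)=X_k$. ∎

## Appendix B: Proofs

### 1. Proof of Theorem III.2

**(b)$\Rightarrow$(c).** Let $p_X$ be the clean posterior, and let $\|L_Mv\|_H=a\|v\|_H$. Up to a constant independent of $T$, the noisy quadratic objective is

$$-\mathbb E\|T-Mp_X\|_H^2=-a^2\,\mathbb E\|M^{-1}T-p_X\|_H^2 .$$

The map $T\mapsto M^{-1}T$ is a bijection of the architecture that changes only the last layer. The claim follows.

**(c)$\Rightarrow$(a).** By (c), a feature that is optimal for the noisy objective is optimal for the clean one. This excludes failure.

**(a)$\Rightarrow$(b).** Suppose that $F$ fails nowhere in $\mathcal M\ne\{I\}$.

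*Step 1: either every $L_M$ is scalar, or $F\circ M\in\mathcal E(F)$ for all $M\in\mathcal M$.*

Put $m(p)=\max_ip_i$. Consider the vector space of finitely supported signed measures $\mu$ on $\Delta$ that annihilate affine functions. Each nonzero one is a positive multiple of some $\mu_1-\mu_2$ as in Lemma A.2. Hence the vectors

$$\Big(\int F\,d\mu,\ -\int F\circ M\,d\mu,\ \int m\,d\mu\Big)$$

form a subspace of $\mathbb R^3$ that misses the open positive orthant. By separation, it is orthogonal to a nonzero vector $(\alpha,\beta,\gamma)\ge0$. Thus $\beta\,F\circ M\equiv\alpha F+\gamma m$. Since $F$ and $m$ are convex and not affine, $\beta>0$.

The set of $M\in\mathcal M$ with $F\circ M\notin\mathcal E(F)$ is relatively open. Suppose that it is nonempty. It then contains an open subset $\mathcal O$ of the affine hull of $\mathcal M$, and $\gamma>0$ for every $M\in\mathcal O$. Consequently, $F$ is not differentiable at $Mp$ whenever $M\in\mathcal O$ and $p$ lies in a wall

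$$W_{ij}=\{p\in\Omega:\ p_i=p_j>p_k\text{ for all }k\ne i,j\}.$$

A convex function is differentiable almost everywhere. Therefore the map $(M,p)\mapsto Mp$ on $\mathcal O\times W_{ij}$ is nowhere a submersion.

Let $V_{ij}=\{v\in V:v_i=v_j\}$. The range of the differential contains the hyperplane $MV_{ij}$ and the vector $(M-I)p$. Hence $p\in Mp+MV_{ij}$ for all $p\in W_{ij}$. Taking differences of such points gives $MV_{ij}=V_{ij}$.

So $L_M$ preserves the intersections of these hyperplanes, including each line $\mathbb R(\delta_k-u)$. The $K$ vectors $\delta_k-u$ sum to zero, and any $K-1$ of them are independent. Thus $L_M$ is scalar on $\mathcal O$, and therefore on all of $\mathcal M$. In this case (b) holds, so from now on we assume the second alternative.

*Step 2: infinitesimal symmetries.*

For a matrix $Q$ with $\mathbf 1^\top Q=0$, let $D_QF(p)=\nabla F(p)\cdot Qp$, in the sense of distributions on $\Omega$. Define

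$$\mathfrak g=\{Q:\ \mathbf 1^\top Q=0,\ D_QF\in\mathcal E(F)\}.$$

The operators $D_Q$ preserve affine functions. Modulo affine functions, $F$ is a common eigenvector of those with $Q\in\mathfrak g$. Hence $\mathfrak g$ is a vector space closed under commutators.

We claim that

$$(M-I)^k\in\mathfrak g\qquad\text{for all }M\in\mathcal M,\ k\ge1.\tag{3}$$

Put $Q=M-I$ and $M_\theta=I+\theta Q\in\mathcal M$. By continuity, $\mathcal E(F\circ M_\theta)=\mathcal E(F)$ for small $\theta>0$. Differentiating $F\circ M_\theta\in\mathcal E(F)$ in $\theta$ gives

$$(D_{QM_\theta^{-1}}F)\circ M_\theta\in\mathcal E(F\circ M_\theta).$$

Thus $D_{QM_\theta^{-1}}F\in\mathcal E(F)$ on $M_\theta\Omega$.

Fix an open convex set $\Omega'\ni u$ with compact closure in $\Omega$. It lies in $M_\theta\Omega$ for small $\theta$. The matrices satisfying the condition on $\Omega'$ form a vector space. This space contains $Q(I+\theta Q)^{-1}$ for small $\theta>0$, and hence all its Taylor coefficients $\pm Q^k$. By Lemma A.1, $F$ is not affine on $\Omega'$. The multiple of $F$ and the affine remainder are therefore unique, and do not depend on $\Omega'$. This proves (3).

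We will also use the following fact. Let $G$ be continuous and convex on a closed convex set with interior, and let the forward flow $e^{tQ}$ preserve this set. Then

$$D_QG\equiv cG\quad\Longrightarrow\quad G\circ e^{tQ}\equiv e^{ct}G\quad(t\ge0).\tag{4}$$

Indeed, for a test function $\varphi$ orthogonal to affine functions, $y(t)=\int (G\circ e^{tQ})\varphi$ satisfies $y'=cy$.

*Step 3: homogeneity.*

Take $M_0\ne I$ in the relative interior of $\mathcal M$, and put $Q_0=M_0-I$. The Markov semigroup $e^{tQ_0}$ converges to a stochastic projection $\Pi\ne I$. By (3), $\Pi-I\in\mathfrak g$. By (4), there is a real $r$ with

$$F\circ\big(\Pi+s(I-\Pi)\big)\equiv s^rF,\qquad0<s\le1 .$$

Let $s\to0$. The left side converges, so $r\ge0$. If $r=0$, then $F\equiv F\circ\Pi$ is affine along $\ker\Pi\subset V$, contrary to Lemma A.1. Hence $r>0$, and $F$ is affine on $\Pi\Delta$.

The set $\Pi\Delta$ is the convex hull of the stationary distributions of the closed classes of $M_0$. These have disjoint supports, so by Lemma A.1 there is only one. Thus $\Pi=\pi\mathbf 1^\top$.

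Let $S$ be the support of $\pi$. Put $G(v)=F(\pi+v)$ and

$$\mathcal C=\{v\in V:v_j\ge0\text{ for }j\notin S\}=\bigcup_{0<s\le1}(\Delta-\pi)/s .$$

We have $G(sv)=s^rG(v)+\ell_s(v)$ with $\ell_s$ affine. The functions $s^{-r}(G(sv)-\ell_s(v))$ on $(\Delta-\pi)/s$ differ by affine functions and coincide on $\Delta-\pi$. They therefore define a continuous convex extension of $G$ to $\mathcal C$, with $G(sv)\equiv s^rG(v)$ for all $s>0$. By scaling, relations modulo affine functions that involve linear maps or linear vector fields extend from $\Delta-\pi$ to $\mathcal C$.

Let $Q\in\mathfrak g$. Since $\Pi Q=0$, the commutator $[Q,I-\Pi]$ equals $-Q\Pi$. Hence $Q(I-\Pi)\in\mathfrak g$, and its vector field at $\pi+v$ is $Qv$. So every $A\in\mathfrak g|_V$ satisfies $D_AG\in\mathcal E(G)$ on the interior of $\mathcal C$. Note also that $\mathfrak g|_V$ contains the identity, as the restriction of $I-\Pi$.

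Call a linear map $B$ of $V$ a *symmetry* if $B\mathcal C\subset\mathcal C$ and $G\circ B\in\mathcal E(G)$. Products, positive multiples and limits of symmetries are symmetries. If $B$ is a singular symmetry, then $G\circ B$ is constant along $\ker B$. Lemma A.1 then forces $G\circ B\equiv0$. Thus

$$G\text{ is affine on }B\mathcal C\text{ for every singular symmetry }B.\tag{5}$$

Finally, let $V_S=\{v\in V:v_j=0\text{ for }j\notin S\}$. This is the largest subspace of $\mathcal C$, so every symmetry preserves it. A finite convex function on a vector space that is affine on one line is affine on all parallel lines. By (5) and Lemma A.1, applied to $\{\delta_i\}_{i\in S}$,

$$BV_S=0\text{ for every singular symmetry }B.\tag{6}$$

*Step 4: the case where $\pi$ has full support.*

Here $\mathcal C=V_S=V$. By (4), the maps $e^{tA}$, with $A\in\mathfrak g|_V$ and $t\in\mathbb R$, generate a group of symmetries. Its condition numbers are bounded. Otherwise, a limit of elements scaled to norm one would be a nonzero singular symmetry, contradicting (6).

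Scaling the elements to determinant one therefore gives a bounded group. Averaging over its compact closure gives an invariant inner product $H$. With respect to $H$, every $A\in\mathfrak g|_V$ is a scalar plus a skew-adjoint map.

By (3), both $L_M$ and $L_M^2$ belong to $\mathfrak g|_V$. Write $L_M=\alpha I+N$ with $N$ skew-adjoint. The self-adjoint part of $L_M^2$ is $\alpha^2I+N^2$, so $N^2$ is scalar. Hence $L_M^*L_M=\alpha^2I-N^2$ is scalar, which proves (b).

*Step 5: the case where $\pi$ does not have full support.*

We show that $L_{M_0}$ is scalar. Let $\mathcal A$ be the algebra of polynomials in $L_{M_0}$. By (3), $\mathcal A\subset\mathfrak g|_V$. We claim that $\mathcal A$ contains no nonzero singular symmetry.

Suppose that $B$ is one. If $B$ is nilpotent, replace it by its last nonzero power, so that $B^2=0$.

If $V_S=0$, then $\pi$ is a vertex. By (5), $F$ is affine on a segment from $\pi$ to a distribution supported outside $S$, contrary to Lemma A.1. Hence $V_S\neq0$.

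The flow $e^{tB}$ preserves $\mathcal C$, by its power series. By (6), it fixes $V_S$ pointwise, and $G$ is not affine on $V_S$. So (4) gives

$$G\circ e^{tB}\equiv G,\qquad t\ge0.\tag{7}$$

Suppose first that $B^2=0$. The function $h_t(v)=G(v+tBv)-G(v)$ is affine and vanishes on $B\mathcal C$. Hence

$$G(v+2tBv)-2G(v+tBv)+G(v)=h_t(v+tBv)-h_t(v)=0 .$$

Thus $G$ is affine on each ray $v+\mathbb R_+Bv$. Choose $v_k\to u-\pi$ with $Bv_k\ne0$ and $b_k=Bv_k/\|Bv_k\|\to b$. For a small fixed $\epsilon$, the point $v_k-\epsilon b_k$ lies in $\mathcal C$ and has the same image under $B$ as $v_k$. So $G$ is affine on $[v_k-\epsilon b_k,v_k+\epsilon b_k]$. The limiting segment contradicts Lemma A.1.

Suppose next that $B$ is not nilpotent. It induces a nonnegative matrix on $V/V_S$, which we identify with the coordinates outside $S$. By (6), this matrix is not nilpotent. By the Perron–Frobenius theorem, it has an eigenvalue $\beta>0$ whose eigenvector is a distribution $\nu$ supported outside $S$.

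Put $v_0=B(\nu-\pi)/\beta$. Then $v_0\in\nu-\pi+V_S$ and $Bv_0=\beta v_0$. As functions of $(w,x)\in V_S\times\mathbb R_+$, (7) gives

$$G(w+xv_0)\equiv G(w+e^{-\beta t}xv_0).$$

Letting $t\to\infty$ yields $G(w+xv_0)\equiv G(w)$. So $F$ is affine in the direction $v_0$ throughout the convex hull of $\nu$ and $\{\delta_i\}_{i\in S}$. This contradicts Lemma A.1 and proves the claim.

For $\theta\in[0,1]$, the matrix $I+\theta Q_0\in\mathcal M$ fixes $\pi$, so its restriction to $V$ is a symmetry in $\mathcal A$. By the claim, its powers have bounded condition numbers. It is therefore diagonalizable over $\mathbb C$, with eigenvalues of equal modulus.

The map $Q_0|_V$ has a real eigenvalue $\mu_0$, since $M_0$ induces a nonnegative matrix on $V/V_S\ne0$. Every eigenvalue $\mu$ of $Q_0|_V$ satisfies $|1+\theta\mu|=|1+\theta\mu_0|$ for all $\theta\in[0,1]$. Comparing coefficients gives $\mu=\mu_0$. Hence $L_{M_0}$ is scalar.

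If Step 4 applies to some choice of $M_0$, then (b) holds. Otherwise, Step 5 applies to a dense subset of $\mathcal M$, so every $L_M$ is scalar and (b) holds again. ∎

### 2. Proof of Theorem III.3

Put $n=K-1$. The Hurwitz–Radon theorem [17] states that the largest dimension of a vector space of real $n\times n$ matrices $L$, all with $L^\top L$ scalar, is $\rho(n)$.

Let $\mathcal M$ be correctable, and take $H$ from Theorem III.2. For $M,M'\in\mathcal M$, the maps $L_M$, $L_{M'}$ and their midpoint are similarities. Hence $L_M^*L_{M'}+L_{M'}^*L_M$ is scalar. So $L^*L$ is scalar on the whole span of the $L_M$, and this span has dimension at most $\rho(n)$. A matrix $M$ is determined by $L_M$ and $Mu$, and $Mu$ has $n$ free parameters. Thus $\dim\mathcal M\le n+\rho(n)$.

Conversely, take a Euclidean Hurwitz–Radon space $\mathcal L$ of dimension $\rho(n)$ on $V$. After multiplying by the inverse of one of its elements, we may assume $I\in\mathcal L$. The stochastic matrices with $L_M\in\mathcal L$ and $\mathrm{tr}\,L_M>0$ form a noise model satisfying (b) for the Euclidean inner product. The matrix $(I+u\mathbf 1^\top)/2$ has positive entries. The model therefore contains a neighborhood of it in the affine space $\{M:\mathbf 1^\top M=\mathbf 1^\top,\ L_M\in\mathcal L\}$, which has dimension $n+\rho(n)$.

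If $K$ is even, then $\rho(n)=1$. Since the span contains $I$, every $L_M$ equals some $\lambda I$. Then $M-\lambda I$ vanishes on $V$, so it equals $e\mathbf 1^\top$. The off-diagonal entries give $e\ge0$. Invertibility along the segment from $I$ to $M$ gives $\lambda>0$. The converse follows from Theorem III.2. ∎

### 3. A Lemma for the Lower Bounds

Suppose that $\kappa(F,M)\le\kappa<\infty$. For any two features whose posteriors have the same mean,

$$\mathcal I(\phi_1)\,\mathcal I^M(\phi_2)\le\kappa\,\mathcal I(\phi_2)\,\mathcal I^M(\phi_1).\tag{8}$$

Indeed, if a noisy gain is zero, comparison with a constant feature shows that the corresponding clean gain is zero, and (8) follows. Otherwise, mix the law of each $p_{\phi_k}$ with the point mass at its mean. This scales the clean and noisy gains of $\phi_k$ by the same factor. Choose the factors to equalize the two noisy gains, and apply Lemma A.2 and the definition of $\kappa$.

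**Lemma B.1.** *Let $\kappa(F,M)\le\kappa<\infty$ for all $M$ in a set $\mathcal M$. Suppose that, for some $M_1$ and $\epsilon>0$, the set contains $M_1+\tau\mathbf 1^\top$ for all $\tau\in V$ with $\|\tau\|\le\epsilon$. Then $F$ has a positive definite Hessian $H_p$ on a set $\Omega_0\subset\Omega$ of full measure. Moreover, whenever $M\in\mathcal M$ and $p,Mp\in\Omega_0$, the map*

$$L_M:(V,H_p)\to(V,H_{Mp})$$

*has condition number at most $\sqrt\kappa$.*

*Proof.* Put $\Gamma_p(v)=\frac12(F(p+v)+F(p-v))-F(p)$. A feature with equally likely posteriors $p\pm v$ has clean gain $\Gamma_p(v)$ and noisy gain $\Gamma_{Mp}(Mv)$.

Compare it with the feature that reveals $Y$, under the prior $p\in\Omega$. The latter has positive clean gain, because $F$ is convex and not affine. Its noisy gain is then positive too, because $\kappa<\infty$. The ratio $b(p,M)>0$ of its noisy gain to its clean gain is continuous. Applying (8) in both orders gives

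$$\kappa^{-1}b(p,M)\,\Gamma_p(v)\le\Gamma_{Mp}(Mv)\le\kappa\,b(p,M)\,\Gamma_p(v).\tag{9}$$

Suppose that $\Gamma_p(tv)=o(t^2)$ for some $p\in\Omega$ and $v\ne0$. Apply the right inequality to the matrices $M_1+\tau\mathbf 1^\top$. It gives $\Gamma_q(tM_1v)=o(t^2)$, uniformly for $\|q-M_1p\|\le\epsilon$. The second distributional derivative of $F$ along $M_1v$ thus vanishes inside this ball, and $F$ is affine in that direction there.

By the left inequality, $\Gamma_{p'}(tv)=0$ for small $t$ whenever $p'\in\Omega$ and $\|M_1(p'-p)\|<\epsilon$. Repeating this argument finitely many times along $[p,u]$ gives $\Gamma_u(tv)=0$ for small $t$. This contradicts Lemma A.1.

By Alexandrov's theorem [18], a convex function has a second-order Taylor expansion almost everywhere. We have just shown that its Hessian is positive definite at every such point. Finally, apply (8) to the posteriors $p\pm tv$ and $p\pm tw$, and let $t\to0$:

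$$\|v\|_{H_p}^2\,\|Mw\|_{H_{Mp}}^2\le\kappa\,\|w\|_{H_p}^2\,\|Mv\|_{H_{Mp}}^2 .\tag{10}$$

This is the claimed bound. ∎

### 4. Proof of Theorem III.4

For a quadratic objective, $\mathcal I^M(\phi)=\mathbb E\|L_M(p_\phi-\mathbb Ep_\phi)\|_H^2$. Hence

$$\kappa(F,M)\le\mathrm{cond}_H(L_M)^2 .\tag{11}$$

Since $L_M=\lambda L_{P'}$, this gives the upper bound in (1).

For the lower bound, let $F$ have a finite factor $\kappa$ on $\mathcal M$. Lemma B.1 applies, since a positive vector $e$ can be perturbed within $e+V$. Fix $\pi\in\Omega_0$. For any $P'\in\mathcal P$ and small $\lambda>0$, the vector $e=\pi-\lambda P'\pi$ is positive and sums to $1-\lambda$. The matrix $\lambda P'+e\mathbf 1^\top$ fixes $\pi$, so $\mathrm{cond}_{H_\pi}(L_{P'})^2\le\kappa$. The inner product $H_\pi$ does not depend on $P'$, which proves (1).

For the lower bound in (2), fix $\theta$ and $\lambda=1-\epsilon$. The stationary distribution of $\lambda P_\theta+e\mathbf 1^\top$ is $(I-\lambda P_\theta)^{-1}e$. As $e$ ranges over positive vectors with sum $\epsilon$, it fills an open subset of $\Omega$. We may therefore choose it in $\Omega_0$. A condition number is at least the ratio of the extreme moduli of the eigenvalues, so Lemma B.1 gives the bound.

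For the upper bound, take a real Jordan basis of $P|_V$, rescale it to make the nilpotent part arbitrarily small, and declare it orthonormal. Uniformly in $\theta\le\eta$, the maps $L_{P_\theta}$ then approach normal maps with the same eigenvalues. These eigenvalues have modulus at least $1-2\eta$, so (11) gives (2). The value is attained if $P$ is diagonalizable. The Pearson objective attains it if $P|_V$ is normal. ∎

### 5. Proof of Theorem III.5

The model $\mathcal M_\eta$ consists of the matrices $(1-\eta)(I+\gamma R)$, with $R$ stochastic and $\gamma=\eta/(1-\eta)$.

*Upper bound.* Every power of $R$ is stochastic, so its Euclidean operator norm is at most $\sqrt K$. By the Neumann series, both $I+\gamma R$ and its inverse have norm at most $1+\gamma\sqrt K/(1-\gamma)$. Since $\gamma/(1-\gamma)=\eta/(1-2\eta)$, the bound follows from (11).

*Lower bound.* Let $F$ have a finite factor $\kappa$ on $\mathcal M_\eta$. Lemma B.1 applies with $M_1=(1-\eta)I+\eta u\mathbf 1^\top$. Choose $\pi\in\Omega_0$ with $\pi_j>\sum_{i<j}\pi_i$ for all $j$. This is a nonempty open condition, and it implies $\pi_K>1/2$.

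Let $|\cdot|$ denote the norm of $H_\pi$ and its dual norm. For $i\le K-1$, put

$$x_i=\delta_i-\delta_K,\qquad \xi_i(v)=v_i,\qquad w_i=|x_i|^{-2},\qquad\sigma_j=w_1+\dots+w_j .$$

Since $\xi_i(x_i)=1$, we have $|\xi_i|^2\ge w_i$.

If $\xi(x)=0$, the shear $I+x\xi$ has inverse $I-x\xi$. A unit vector at which $\xi$ attains its norm is orthogonal to $x$, so both maps have norm at least $|x||\xi|$. Thus

$$\mathrm{cond}_{H_\pi}(I+x\xi)\ge|x|^2|\xi|^2 .\tag{12}$$

We first bound the range of the $w_i$. Let $i\ne j$. Choose $q\in\Omega$ with $q_j,q_K>1/4$ such that $p'=(1-\eta)\pi+\eta q\in\Omega_0$. The matrices

$$R'=q\mathbf 1^\top,\qquad R=q\mathbf 1^\top+\tfrac14x_j(\delta_i-\pi_i\mathbf 1)^\top$$

are stochastic and send $\pi$ to $q$. Both corresponding transition matrices send $\pi$ to $p'$. On $V$, they are proportional to $I$ and to $I+\frac\gamma4x_j\xi_i$.

Apply Lemma B.1 to both, and compose the second map with the inverse of the first. This gives $\mathrm{cond}_{H_\pi}(I+\frac\gamma4x_j\xi_i)\le\kappa$. By (12) and $\gamma\ge\eta$, we get $w_i\le16\kappa\eta^{-2}w_j$. Hence

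$$\sigma_{K-1}\le16K\kappa\eta^{-2}w_1 .\tag{13}$$

We next show that the $\sigma_j$ grow geometrically. Let $2\le j\le K-1$. For a uniformly random subset $E\subset\{1,\dots,j-1\}$,

$$\mathbb E\Big|\sum_{i\in E}\xi_i\Big|^2=\frac14\Big|\sum_{i<j}\xi_i\Big|^2+\frac14\sum_{i<j}|\xi_i|^2\ge\frac{\sigma_{j-1}}4 .$$

Fix a subset $E$ for which this bound holds, and let

$$R=\pi\mathbf 1^\top+\tfrac12x_j\big(\mathbf 1_E-\pi(E)\mathbf 1\big)^\top .$$

This matrix is stochastic, because $\pi_K>1/2$ and $\pi_j>\pi(E)$. It fixes $\pi$. On $V$, the corresponding transition matrix is proportional to $I+\frac\gamma2x_j\sum_{i\in E}\xi_i$. Lemma B.1 and (12) give $\sqrt\kappa\ge\eta^2\sigma_{j-1}/(16w_j)$, that is,

$$\sigma_j\ge\Big(1+\frac{\eta^2}{16\sqrt\kappa}\Big)\sigma_{j-1}.\tag{14}$$

Combining (13) and (14) with $\log(1+x)\ge x/2$ on $[0,1]$ yields

$$\frac{(K-2)\eta^2}{32\sqrt\kappa}\le\log\frac{16K\kappa}{\eta^2}.$$

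If $\kappa\le\eta^2K^2/16$, the right side is at most $3\log K$, which gives the claim. Otherwise $\sqrt\kappa>\eta K/4$, which is stronger. ∎

### 6. Proof of Corollary III.6

For $f$-PML, $\|v\|_{H_p}^2=\sum_if''(p_i)v_i^2$. For KL, GAN and SL, $f''(x)$ equals $1/x$, $1/(x(1+x))$ and $1/(1+x)^2$, respectively.

For KL and GAN, the function $F$ is smooth on $\Omega$. A finite $\kappa(F,M)$ would therefore give (10) at every $p\in\Omega$, directly from (8). Take $v=\delta_1-\delta_2$ and $w=\delta_2-\delta_3$. Let $p_1\to0$ while the other coordinates stay bounded away from zero. The point $Mp$ stays in a compact subset of $\Omega$. The left side of (10) diverges and the right side stays bounded, which is a contradiction.

For SL, $1/4\le f''\le1$ on $[0,1]$. Each clean or noisy gain thus lies between $1/8$ and $1/2$ times the corresponding Pearson gain. Passing to the Pearson gains and back loses a factor $4$ for the noisy gains and a factor $4$ for the clean gains. Hence $\kappa(F,M)\le16\,\mathrm{cond}(L_M)^2$. ∎
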